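# A Short Proof of Fu's Convergence Rate Theorem for a BFGS Trust Region Method for Nonlinear Equations

Claude

*Autonomous unpublished manuscript*

***Abstract*—Fu showed that a BFGS trust region method for nonlinear equations eventually accepts its first trial step and approaches the solution set with order $1+\upsilon$. The hypotheses are a local error bound with constant at least one, a Jacobian that is Hölderian continuous of order $\upsilon$, sufficiently accurate quasi-Newton matrices, and iterates that approach the solution set near a given solution. We derive both conclusions, under weaker hypotheses, from one mean value inequality. We also give a short proof of the accompanying global convergence theorem, with its lower bound on the matrices read in the way Fu's proof uses it. An example shows that the global theorem is false if only the norms of the matrices are bounded below.**

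***Index Terms*—nonlinear equations, trust region method, BFGS, local error bound, Hölderian continuity**

## I. Introduction

Let $F:R^n\to R^n$ be continuously differentiable, with Jacobian $J$. We study the system

$$F(x)=0, \tag{1}$$

whose solution set $X^*$ is assumed nonempty. Norms are Euclidean, and $f(x)=\frac12\|F(x)\|^2$. For iterates $x_k$ we write $F_k=F(x_k)$, $J_k=J(x_k)$ and $\delta_k=\mathrm{dist}(x_k,X^*)$.

Quasi-Newton methods replace $J_k$ by a matrix $B_k$ that is cheaper to obtain. In the trust region method of Yuan, Wei and Lu [9], the trial step $d_k^p$ solves

$$\min\ q_k(d)=\tfrac12\|F_k+B_kd\|^2\quad\text{s.t.}\quad \|d\|\le c^p\|F_k\|, \tag{2}$$

where $0<c<1$ and $p=0,1,2,\dots$. The matrices follow the BFGS formula

$$B_{k+1}=B_k-\frac{B_kd_kd_k^TB_k}{d_k^TB_kd_k}+\frac{y_ky_k^T}{y_k^Td_k}, \tag{3}$$

with $d_k=x_{k+1}-x_k$ and $y_k=F_{k+1}-F_k$.

Fast convergence does not require a nonsingular Jacobian. It can be obtained from a *local error bound*, that is, an inequality $c_1\,\mathrm{dist}(x,X^*)\le\|F(x)\|$ near a solution. Yamashita and Fukushima [8] showed this for the Levenberg–Marquardt method, and Zhang and Wang [10] for a trust region method. Lee and Wright [5] recently treated proximal Newton-like methods under error bounds with Hölderian continuous Jacobians.

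For the method (2)–(3), the main result of Fu [4, Theorem 3.1] states that eventually $x_{k+1}=x_k+d_k^0$ and $\delta_{k+1}=O(\delta_k^{1+\upsilon})$. It assumes that $c_1\ge1$, that $J$ is Hölderian continuous of order $\upsilon$, that $\|B_k-J_k\|=O(\delta_k)$, and that the iterates approach $X^*$ near the given solution. The only proof we know is the one in [4]. It makes four separate asymptotic estimates: for the optimal model value, the new residual, the gap between actual and predicted reduction, and the predicted reduction. It then computes the limit of the reduction ratio.

Our proof needs one estimate, a bound on the model error over the whole first trust region. That region contains a solution of (1), so the model minimizer has a residual of at most twice the model error. The step is then accepted, because a nonnegative model cannot predict a reduction larger than $f(x_k)$. The proof uses none of the global assumptions of [4], and it needs only $\|B_k-J_k\|=O(\delta_k^\upsilon)$.

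The ingredients have precedents. Comparison with the step to a nearest solution is used in [4] and goes back to [8], [10]. Combining a step bound with a uniform model error is the idea of the local frameworks of Fischer [3] and of Facchinei, Fischer and Herrich [2]. Unsquared residual models appear in Burke and Ferris [1] and Nesterov [6]. Our contribution is to obtain both the rate and the acceptance of the step from the same inequality.

Section II states the algorithm and proves global convergence under bounds on the level set and on the matrices. Section III contains the main proof and is independent of the analysis in Section II. Section IV gives two examples concerning the hypotheses, and Section V concludes.

## II. The Method and Its Global Convergence

The actual reduction, the predicted reduction and their ratio are

$$Ared_k^p=f(x_k)-f(x_k+d_k^p),\qquad Pred_k^p=f(x_k)-q_k(d_k^p),\qquad r_k^p=\frac{Ared_k^p}{Pred_k^p}.$$

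**Algorithm 2.1** ([9], [4]).

*Step 0.* Fix $\rho,c\in(0,1)$, a point $x_0$ and a matrix $B_0$. Put $k=0$.

*Step 1.* Stop if $F_k=0$.

*Step 2.* For $p=0,1,2,\dots$, compute a minimizer $d_k^p$ of (2), until $r_k^p\ge\rho$. With this $p$, put $x_{k+1}=x_k+d_k^p$.

*Step 3.* Define $B_{k+1}$ by (3) if $y_k^Td_k>0$, and by $B_{k+1}=B_k$ otherwise. Increase $k$ by one and return to Step 1.

A positive stopping tolerance in Step 1 merely truncates the sequence, so we use tolerance zero.

**Assumption 2.1.**

(1) The set $\Omega=\{x: f(x)\le f(x_0)\}$ is bounded.

(2) There is $\kappa>0$ such that $\|(J_k-B_k)^TF_k\|\le\kappa\|d_k^p\|$ for every trial step computed.

(3) Each $B_k$ is nonsingular, and $\|B_k\|\le M$ for a constant $M$.

All of these are assumed in [4]. The following proof is a compact form of the classical Cauchy decrease argument (see [7, Chapter 4]).

**Theorem 2.1.** *Under Assumption 2.1, Step 2 always terminates, and either the algorithm stops at a solution or $B_k^TF_k\to0$. In the latter case $F_k\to0$, provided that*

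$$\|B_k^TF_k\|\ge M_0\|F_k\|\quad\text{for all } k \text{ and some } M_0>0. \tag{4}$$

*Proof:* Put $g_k=B_k^TF_k$, so that $q_k(d)=f(x_k)+g_k^Td+\frac12\|B_kd\|^2$. If $F_k\neq0$, then $g_k\ne0$ and $Pred_k^p>0$. Accepted steps therefore decrease $f$. Thus $x_k\in\Omega$ and $\|F_k\|\le\|F_0\|$, and all trust regions lie in one closed ball. Let $\omega$ be the modulus of continuity of $\nabla f=J^TF$ on that ball.

Write $\Delta=c^p\|F_k\|$. The point $-\Delta g_k/\|g_k\|$ is feasible in (2), so

$$Pred_k^p\ge\Delta\left(\|g_k\|-\tfrac12M^2\Delta\right). \tag{5}$$

For a computed trial step, the mean value theorem and Assumption 2.1(2) give

$$Pred_k^p-Ared_k^p\le(\nabla f(x_k)-g_k)^Td_k^p+\Delta\,\omega(\Delta)\le\Delta\,(\kappa\Delta+\omega(\Delta)). \tag{6}$$

Given $\gamma>0$, choose $P$ so large that every $\Delta\le c^P\|F_0\|$ satisfies

$$M^2\Delta\le\gamma,\qquad \kappa\Delta+\omega(\Delta)\le\tfrac12(1-\rho)\gamma .$$

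Suppose that $\|g_k\|\ge\gamma$. By (5), $Pred_k^P\ge\frac12\gamma c^P\|F_k\|$. If Step 2 reaches $p=P$, then (6) gives $r_k^P\ge\rho$. Hence Step 2 ends with some $p\le P$, and taking $\gamma=\|g_k\|$ proves the first assertion. Since $Pred_k^p$ is nonincreasing in $p$ and $\|F_k\|\ge\gamma/M$,

$$f(x_k)-f(x_{k+1})\ge\rho\,Pred_k^P\ge\frac{\rho c^P\gamma^2}{2M}.$$

As $f\ge0$, only finitely many $k$ can have $\|g_k\|\ge\gamma$. So $g_k\to0$, and (4) gives $F_k\to0$. ∎

**Remark.** Condition (4) holds if $\|B_k^{-1}\|\le1/M_0$. The hypothesis printed in [4] is $\|B_k\|\ge M_0$, but the proof there uses it as a lower bound on $\|B_kF_k\|/\|F_k\|$. For symmetric $B_k$, this is (4). The printed hypothesis is insufficient, as Example 4.1 shows.

## III. Local Convergence Rate

Let $N(x^*,b)$ denote the closed ball with center $x^*\in X^*$ and radius $b>0$. In this section $\{x_k\}$ is an infinite sequence generated by Algorithm 2.1, so $F_k\ne0$ for all $k$.

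**Assumption 3.1.** There are constants $c_1\ge1$, $c_2,c_3>0$ and $\upsilon\in(0,1]$ such that:

(1) $c_1\,\mathrm{dist}(x,X^*)\le\|F(x)\|$ for $x\in N(x^*,b)$;

(2) $\|J(x)-J(y)\|\le c_2\|x-y\|^\upsilon$ for $x,y\in N(x^*,b)$;

(3) $\|B_k-J_k\|\le c_3\delta_k^\upsilon$ for all large $k$.

Parts (1) and (2) are those of [4]. When $\delta_k\to0$, part (3) follows from the condition $\|B_k-J_k\|=O(\delta_k)$ imposed there. As in the proof in [4], we first place the iterates in $N(x^*,b/2)$. Corollary 3.1 relaxes this requirement.

**Theorem 3.1.** *Suppose that Assumption 3.1 holds, that $x_k\in N(x^*,b/2)$ for all large $k$, and that $\delta_k\to0$. Then $x_{k+1}=x_k+d_k^0$ for all large $k$, and*

$$\mathrm{dist}(x_{k+1},X^*)=O\big(\mathrm{dist}(x_k,X^*)^{1+\upsilon}\big).$$

*Proof:* Let $k$ be large, and let $x_k+\bar d$ be a solution nearest to $x_k$. It lies in $N(x^*,b)$, because $\|\bar d\|\le\|x_k-x^*\|\le b/2$. With $L=\max_{N(x^*,b)}\|J\|$, the error bound and the mean value inequality give

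$$\|\bar d\|=\delta_k\le\|F_k\|\le L\delta_k. \tag{7}$$

Thus $\bar d$ is feasible in (2) for $p=0$, and $F_k\to0$. Put $\theta_k=(c_2+c_3)\|F_k\|^\upsilon$. We may assume that $\|F_k\|\le b/2$ and $4\theta_k^2\le1-\rho$.

If $\|d\|\le\|F_k\|$, then $x_k+d\in N(x^*,b)$, and $\|J(x_k+d)-B_k\|\le\theta_k$ by Assumption 3.1(2), (3) and by (7). The mean value inequality for $d\mapsto F(x_k+d)-B_kd$ yields

$$\|F(x_k+d)-(F_k+B_kd)\|\le\theta_k\|F_k\|\qquad\text{whenever }\|d\|\le\|F_k\|. \tag{8}$$

Apply (8) at $d_k^0$, then the minimality of $d_k^0$, and then (8) at $\bar d$, where $F(x_k+\bar d)=0$:

$$\|F(x_k+d_k^0)\|\le\|F_k+B_kd_k^0\|+\theta_k\|F_k\|\le\|F_k+B_k\bar d\|+\theta_k\|F_k\|\le2\theta_k\|F_k\|. \tag{9}$$

This chain also shows that $0\le q_k(d_k^0)\le\theta_k^2f(x_k)$, so $0<Pred_k^0\le f(x_k)$. Hence

$$Ared_k^0\ge(1-4\theta_k^2)f(x_k)\ge\rho f(x_k)\ge\rho\,Pred_k^0,$$

and $d_k^0$ is accepted. Finally, the error bound at $x_{k+1}\in N(x^*,b)$, together with (9) and (7), gives

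$$\delta_{k+1}\le\|F_{k+1}\|\le2(c_2+c_3)L^{1+\upsilon}\delta_k^{1+\upsilon}.\qquad∎$$

**Corollary 3.1.** *Suppose that Assumption 3.1 holds and that $\{x_k\}$ has a cluster point $\hat x\in X^*$ in the interior of $N(x^*,b)$. Then $x_k\to\hat x$, and the conclusions of Theorem 3.1 hold.*

*Proof:* After recentering and shrinking the ball, we may take $\hat x=x^*$. For a given large $k$, the derivation of (9) and the acceptance of $d_k^0$ used only that $x_k\in N(x^*,b/2)$ and that $\|F_k\|$ is small. So there is $\sigma>0$ such that, for large $k$, the condition $\|x_k-x^*\|\le\sigma$ implies $\|F_{k+1}\|\le\frac12\|F_k\|$.

Put $V_k=\|x_k-x^*\|+2\|F_k\|$. Since $\|x_{k+1}-x_k\|\le\|F_k\|$, for large $k$ the condition $V_k\le\sigma$ implies $V_{k+1}\le V_k$. As $\liminf V_k=0$, it follows that $V_k\to0$, and Theorem 3.1 applies. ∎

## IV. Examples

**Example 4.1** (*a lower bound on $\|B_k\|$ cannot replace (4)*). Take $n=2$, $c=\frac14$, $0<\rho\le\frac18$ and $B_0=I$. Define

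$$h_k=1+16^{-k},\qquad s_k=\sum_{j\ge k}4^{-j}h_j,\qquad \beta_0=1,\qquad \beta_{k+1}=\frac{h_k-h_{k+1}}{s_k-s_{k+1}}=\frac{15}{16}\cdot\frac{4^{-k}}{h_k}.$$

Then $s_k\downarrow0$, $s_0\ge2$, and $\frac14\le\beta_{k+1}/\beta_k\le\frac12$.

On each interval $[s_{k+1},s_k]$, choose a continuous function with values in $(0,\beta_k]$, with left and right end values $\beta_{k+1}$ and $\beta_k$, and with mean $\beta_{k+1}$. Use these functions as the derivative of $h$, and set $h(0)=1$. This gives a strictly increasing $C^1$ function on $[0,s_0]$ with

$$h(s_k)=h_k,\qquad h'(s_k)=\beta_k,\qquad h'(0)=0 .$$

Extend $h$ to an even $C^1$ function on $R$ that has slope $-1$ for all large $s$. Put $F(s,t)=(h(s),t)^T$. Then $X^*\neq\emptyset$, $J$ is bounded, and all level sets of $f$ are bounded.

Start from $x_0=(s_0,0)^T$. We show by induction that $x_k=(s_k,0)^T$ and $B_k=\mathrm{diag}(\beta_k,1)$. Since $\beta_k\le1$, the trial steps at such an iterate are $d_k^p=(-4^{-p}h_k,0)^T$.

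For $p<k$, the bound $s_k\le\frac43\,4^{-k}h_k$ shows that the first coordinate of the trial point lies in $[-s_0,-2s_k]$. There $h>h_k$, so the step is rejected.

For $p=k$, the step has length $\ell=s_k-s_{k+1}$, and

$$Ared_k^k=\tfrac12(h_k+h_{k+1})\beta_{k+1}\ell\ge\tfrac12h_k\beta_{k+1}\ell,\qquad 0<Pred_k^k\le h_k\beta_k\ell .$$

Thus $r_k^k\ge\frac18$ and the step is accepted. Since $y_k=\beta_{k+1}d_k$, formula (3) gives $B_{k+1}=\mathrm{diag}(\beta_{k+1},1)$. This completes the induction.

Throughout the run, $B_k=J_k$ is positive definite and $\|B_k\|=1$. So every printed hypothesis of the global theorem in [4] holds, and yet $\|F_k\|=h_k\to1$.

**Example 4.2** (*the restriction $c_1\ge1$ cannot be dropped*). Take $n=1$, $F(x)=ax$ with $0<a<1$, $B_0=a$ and $x_0\neq0$. Then $B_k=J_k=a$, and the error bound holds with $c_1=a$. The first trial step is $-ax_k$, and its ratio is $1$. Hence $x_{k+1}=(1-a)x_k$, and the convergence is only linear.

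## V. Conclusions

Under Assumption 3.1, for iterates that cluster at a solution inside $N(x^*,b)$, both the acceptance of the first trial step and the order $1+\upsilon$ follow from the single estimate (8). As in [4], the accuracy of $B_k$ is a hypothesis and is not derived from the BFGS formula. The global theorem holds under Assumption 2.1 and condition (4), and a lower bound on $\|B_k\|$ cannot take the place of (4).
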